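# Which Margin Cost Functions Are Easy to Descend?

Claude

*Autonomous unpublished manuscript*

Convex combinations of classifiers are usually built by gradient descent on a cost function of the margin. Mason, Baxter, Bartlett and Frean noticed that, for the sigmoid cost of their algorithm DOOM II, the best single classifier is already a stationary point. They treated this as an obstacle. It can also be read as an algorithm, one that reaches stationarity with a single call to the weak learner. We ask how the difficulty of reaching a stationary point depends on the cost function.

When the stationary point must be no worse than a given starting combination, we classify all smooth nonincreasing costs. If the cost lies above its chord, one call suffices. If it is convex and not affine, the optimal number of calls for accuracy $\epsilon$ is $\Theta(1/\epsilon)$. For every other cost it is $\Theta(1/\epsilon^2)$, and the problem is PLS-hard when the base classifiers are listed explicitly.

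Without a starting combination, a single classifier always suffices if and only if $C'(1)\le C'(-1)$. The sigmoid lies on the boundary of this condition, and an arbitrarily small shift turns one call into $\Theta(1/\epsilon^2)$.

## 1 Introduction

The algorithm AnyBoost.$L_1$ of Mason, Baxter, Bartlett and Frean (2000) adds base classifiers to a convex combination until none of them points downhill. Their Lemma 12.9 shows that, for a symmetric margin cost $C$, this happens after the first step. They therefore force DOOM II to move on until its cost falls below that of the first classifier, and then resume the descent.

This suggests two questions. Which costs admit such a shortcut to a stationary point? And once the first classifier has been beaten, is there another shortcut, or is gradient descent the best one can do?

In Section 2 we state the answers for algorithms that have unlimited computing power and an exact weak learner. Section 3 contains the upper bounds and a converse to Lemma 12.9. In Section 4 we prove lower bounds of order $1/\epsilon^2$. These hold although a solution with $O(1/\epsilon)$ classifiers always exists. In Section 5 we show that the same conditions on the cost govern running time.

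AnyBoost.$L_1$ is an instance of the method of Frank and Wolfe (1956), with the weak learner as linear optimization oracle. Its rates are known: $O(1/\epsilon)$ for convex objectives (Jaggi, 2013) and $O(1/\epsilon^2)$ for nonconvex ones (Lacoste-Julien, 2016). The published lower bounds that we know for smooth objectives and this oracle concern convex problems, and are of order at most $1/\epsilon$ (Jaggi, 2013; Lan, 2013; Grimmer and Liu, 2026; Pokutta, 2026). The nonconvex lower bounds of Carmon et al. (2020) and Buzaglo and Kornowski (2026) count queries to an unknown, specially designed objective. Here the objective is known, it comes from an arbitrary prescribed cost, and the vertices must be binary classifiers. Duffy and Helmbold (2000) sorted cost functions by a different property, namely whether descent turns weak learning into strong learning.

As for running time, finding a stationary point of a quadratic is CLS-complete on a box (Fearnley et al., 2024) and on a simplex (Ghosh and Hollender, 2024). PLS-completeness is known for general objectives without constraints (Hollender and Zampetakis, 2023) and for second-order stationarity (Kontogiannis et al., 2026). Šíma (2002) proved that *global* minimization for one sigmoid unit is NP-hard. Our hardness results concern first-order stationarity for one unit with a fixed cost.

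## 2 Stationary points of margin cost functionals

Throughout, a *cost* is a nonincreasing, three times continuously differentiable function $C:[-1,1]\to\mathbb R$. Let $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ be a training set, $\mathcal F$ a class of $\{\pm1\}$-valued classifiers, and $\operatorname{co}(\mathcal F)$ its convex hull. For $F\in\operatorname{co}(\mathcal F)$ define

$$\operatorname{cost}(F)=\frac1m\sum_{i}C(y_iF(\mathbf x_i)),\qquad
\operatorname{gap}(F)=\max_{f\in\mathcal F}\frac1m\sum_i C'(y_iF(\mathbf x_i))\,y_i\big(F(\mathbf x_i)-f(\mathbf x_i)\big).$$

The stopping criterion of AnyBoost.$L_1$ with an optimal weak learner is $\operatorname{gap}(F)=0$.

### 2.1 Two problems

An *exact weak learner* is any map that takes $G\in\mathbb R^m$ to some $f\in\mathcal F$ maximizing $\sum_iG_iy_if(\mathbf x_i)$. Negative weights are allowed. An algorithm knows $C$ and the training set, and reaches $\mathcal F$ through the weak learner. It must output a convex combination of classifiers that it has seen.

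- **Stop.** Find $F$ with $\operatorname{gap}(F)\le\epsilon$.
- **Descend.** Given $F_0$ as an explicit convex combination of members of $\mathcal F$, find $F$ with $\operatorname{gap}(F)\le\epsilon$ and $\operatorname{cost}(F)\le\operatorname{cost}(F_0)+\epsilon$.

Let $T_{\rm stop}(\epsilon)$ and $T_{\rm desc}(\epsilon)$ be the least numbers of calls with which a randomized algorithm succeeds with probability at least $2/3$, for every training set, class and exact weak learner. Asymptotic statements refer to $\epsilon\to0$ with $C$ fixed.

### 2.2 The classification

The *chord* of $C$ is the affine function that agrees with $C$ at $\pm1$.

**Theorem 1**
For every cost $C$, exactly one of the following cases applies.

(a) $C$ is nowhere below its chord. Then $T_{\rm desc}(\epsilon)\le1$.

(b) $C$ is convex and not affine. Then $T_{\rm desc}(\epsilon)=\Theta(1/\epsilon)$.

(c) $C$ is not convex and is somewhere below its chord. Then $T_{\rm desc}(\epsilon)=\Theta(1/\epsilon^2)$.

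Call $\alpha_0\in(-1,1)$ a *pivot* of $C$ if $C''(\alpha_0)>0$ and $C'$ takes the value $C'(\alpha_0)$ nowhere else in $[-1,1]$.

**Theorem 2**
Let $C$ be a cost.

(a) If $C'(1)\le C'(-1)$, every most accurate base classifier has gap zero, so $T_{\rm stop}(\epsilon)=1$.

(b) If $C'(1)>C'(-1)$, there are problems on which every combination with gap at most $\epsilon$ uses $\Omega(1/\epsilon)$ classifiers. If $C$ is also convex, then $T_{\rm stop}(\epsilon)=\Theta(1/\epsilon)$.

(c) If $C$ is not convex and has a pivot, then $T_{\rm stop}(\epsilon)=\Theta(1/\epsilon^2)$.

Theorem 2 determines the order of $T_{\rm stop}$ for every cost made of one convex and one concave piece. To see this, suppose $C'(1)>C'(-1)$. Values strictly between these two numbers are taken by $C'$ only on the convex piece, where $C'$ is monotone. One of them is taken at a point with $C''>0$, and that point is a pivot.

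| Cost function | Stop | Descend |
|---|---|---|
| Any concave cost | one call | one call |
| $e^{-\alpha}$, $\ln(1+e^{-2\alpha})$, $(1-\alpha)^5$, $(1-\alpha)^2$ | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |
| $1-\tanh(\lambda\alpha)$ (DOOM II) | one call | $\Theta(1/\epsilon^2)$, PLS-hard |
| $1-\tanh(\lambda(\alpha+\theta))$, $0<\theta<1$ | $\Theta(1/\epsilon^2)$, CLS-hard | $\Theta(1/\epsilon^2)$, PLS-hard |

**Table 1** Consequences of Theorems 1, 2 and 9, for every $\lambda>0$.

### 2.3 A change of variables

We identify a classifier with the vector $b\in\{0,1\}^m$ that marks the examples it gets right. A combination then becomes a vector $u\in[0,1]^m$. Put $c(s)=C(2s-1)$ and $g=c'\le0$, so that

$$\operatorname{cost}(u)=\frac1m\sum_ic(u_i),\qquad \operatorname{gap}(u)=\max_b\frac1m\sum_ig(u_i)(u_i-b_i).$$

Let $M\ge1$ bound $|c|,|g|,|g'|$ and $|g''|$ on $[0,1]$.

We describe $N$ classifiers by a random vector $\xi\in\{0,1\}^N$, which records those that are correct on a random example. For $w$ in the probability simplex $\Delta_N$, write

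$$S=\sum_jw_j\xi_j,\qquad \sigma^2=\sum_jw_j^2,\qquad \Phi(w)=\mathbf E\,c(S),\qquad\Gamma(w)=\max_j\mathbf E\,g(S)(S-\xi_j).$$

## 3 How many classifiers are needed

### 3.1 Costs for which one classifier suffices

**Proof of Theorems 1(a) and 2(a)** One call with uniform weights returns a most accurate classifier $b^*$. If $c$ is nowhere below its chord, every combination $u$ satisfies

$$\operatorname{cost}(u)\ge c(0)+\big(c(1)-c(0)\big)\frac1m\sum_iu_i\ge\operatorname{cost}(b^*).$$

So $b^*$ is a global minimizer, and it solves Descend.

For Theorem 2(a), use the following identity for bits:

$$g(b_i^*)(b_i^*-b_i)=\frac{g(0)+g(1)}2(b_i^*-b_i)+\frac{g(1)-g(0)}2|b_i^*-b_i|.$$

If $g(1)\le g(0)$, each term on the right has a nonpositive sum over $i$. ∎

### 3.2 Upper bounds

The first two claims below are the standard Frank–Wolfe bounds. The third uses Maurey's sampling argument.

**Lemma 3**
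Both problems can be solved with $O(1/\epsilon^2)$ calls, and with $O(1/\epsilon)$ calls if $C$ is convex. For every cost, both have a solution that uses $O(1/\epsilon)$ classifiers.

**Proof** One call gives $\gamma=\operatorname{gap}(u)\le M$ and a classifier $b$ attaining it. By Taylor's theorem,

$$\operatorname{cost}\big(u+\tfrac\gamma M(b-u)\big)\le\operatorname{cost}(u)-\frac{\gamma^2}{2M}.\tag{1}$$

The cost varies by at most $M$, so at most $2M^2/\epsilon^2$ such steps have $\gamma>\epsilon$.

If $C$ is convex, the excess $h_t$ over the minimum after $t$ steps is at most the gap. Hence $h_{t+1}\le h_t-h_t^2/(2M)$, which gives $h_t\le2M/t$. By (1), one of the next $t$ steps has $\gamma\le2M/t$.

For the last claim, let $v_k$ be the least cost of a combination of at most $k$ classifiers, and $v^*$ the global minimum. Averaging $k$ independent draws from a minimizer gives $v_k\le v^*+M/(8k)$. So $v_j-v_{j+1}\le M/(8k^2)$ for some $j\in[k,2k)$. By (1), a combination attaining $v_j$ has gap at most $M/(2k)$. Take $k=\lceil M/(2\epsilon)\rceil$. ∎

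### 3.3 A converse to the single classifier lemma

The next lemma uses only the two endpoint values of $g$. The quantities $\phi_j$ in its proof are truncated and rescaled versions of Owen's (1972) integrals for the Shapley value.

**Lemma 4**
Suppose $D=g(1)-g(0)>0$. There is $\kappa>0$ such that, for every $N$, some $\xi\in\{0,1\}^N$ satisfies $\Gamma(w)\ge\kappa/N$ for all $w\in\Delta_N$ with a zero coordinate.

**Proof** Let $\eta=D/(4M)\le1/4$. Draw $q$ from $[\eta,1-\eta]$ with density $1/(Zq(1-q))$, where $Z$ normalizes. Given $q$, let the $\xi_j$ be independent Bernoulli($q$) variables. Put $S_j=S-w_j\xi_j$ and

$$\phi_j=\mathbf E\,g(S)(\xi_j-q)=\frac1Z\int_\eta^{1-\eta}\mathbf E_q\big[g(S_j+w_j)-g(S_j)\big]\,dq.$$

Then $|\phi_j|\le Mw_j/Z$. Summed over $j$, the integrands equal $\frac d{dq}\mathbf E_q\,g(S)$. Therefore

$$\sum_j\phi_j=\frac{\mathbf E_{1-\eta}\,g(S)-\mathbf E_\eta\, g(S)}Z\ge\frac{D-2M\eta}Z=\frac D{2Z}.$$

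Some $w_j$ vanishes, so $\min_j\phi_j\le0$. By the Cauchy–Schwarz inequality,

$$\Gamma(w)=\sum_jw_j\big(\phi_j-\min_l\phi_l\big)\ge\sum_jw_j\phi_j^+\ge\frac ZM\sum_j(\phi_j^+)^2\ge\frac{D^2}{4MZN}.\qquad∎$$

**Proof of Theorems 2(b) and 1(b)** Take $N=\lfloor\kappa/(2\epsilon)\rfloor$ classifiers, and a training set whose pattern frequencies are close enough to the law of $\xi$. Every combination that omits a classifier then has gap greater than $\epsilon$.

A convex cost that is not affine has $g(1)>g(0)$. Also $T_{\rm desc}\ge T_{\rm stop}-1$, because one call supplies a starting point. Lemma 3 gives the matching upper bounds. ∎

## 4 Lower bounds for nonconvex costs

By Lemma 3, counting the classifiers in a solution cannot give a lower bound beyond $1/\epsilon$. We instead arrange the classifiers in a sequence that the weak learner reveals only in order, and make the last member indispensable.

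### 4.1 Hiding classifiers behind an exact weak learner

The vector $\xi$ is *conditionally identically distributed*, or c.i.d. (Berti et al., 2004), if

$$\mathbf E[\xi_j\mid\xi_1,\dots,\xi_{t-1}]=\mathbf E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]\qquad\text{for }1\le t\le j\le N.$$

The proof below gives earlier members of the sequence a small advantage that outweighs sampling noise. This idea comes from lower bounds for parallel convex optimization (Nemirovski, 1994). For binary classifiers we implement it with Hamming balls.

**Lemma 5**
Let $\xi\in\{0,1\}^N$ be c.i.d., let $0\le k<N$, and let $\epsilon>0$. There is a random class containing classifiers $a_1,\dots,a_N$, with an exact weak learner, that has the following property. For any algorithm that is given $a_1,\dots,a_k$ and makes at most $N-k-1$ calls, with probability at least $9/10$:

(i) $|\operatorname{cost}(\sum_jw_ja_j)-\Phi(w)|\le\epsilon$ for all $w\in\Delta_N$;

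(ii) for the output $u$, there is $w\in\Delta_N$ with $w_N=0$, $\operatorname{cost}(u)\ge\Phi(w)-\epsilon$ and $\operatorname{gap}(u)\ge\Gamma(w)-\epsilon$.

**Proof** Let the rows $(a_{1,i},\dots,a_{N,i})$, for $i=1,\dots,m$, be independent copies of $\xi$. Put $\rho=\lceil m^{2/3}\rceil$, and let $\mathcal B_j$ be the Hamming ball of radius $r_j=(N-j)\rho$ about $a_j$. The class is $\bigcup_j\mathcal B_j$. The weak learner finds the first ball that contains a maximizer, and returns the lexicographically first maximizer in that ball.

Number the calls $t=k+1,\dots,N-1$. Consider a modified run in which call $t$ is answered by the same rule from $\mathcal B_1,\dots,\mathcal B_t$ alone. In this run, query $t$ is a function $G$ of the algorithm's coins and of $a_1,\dots,a_{t-1}$.

For $h\ge0$, let

$$n_j(h)=\#\{i:\ |G_i|>h,\ a_{j,i}\ne\mathbf 1[G_i>0]\}.$$

The best member of $\mathcal B_j$ corrects the $r_j$ mismatches of largest weight, or all of them if there are fewer. Hence

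$$\max_{b\in\mathcal B_j}G\cdot b=\sum_iG_i^+-\int_0^\infty\big(n_j(h)-r_j\big)^+\,dh.\tag{2}$$

Condition on the coins and on $a_1,\dots,a_{t-1}$, and let $j>t$. By the c.i.d. property, $n_t(h)-n_j(h)$ is a sum of at most $m$ independent centred variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\rho$ with probability at most $\exp(-m^{1/3}/2)$. At most $m$ nonempty sets of the form $\{i:|G_i|>h\}$ occur. So, outside an event of probability at most $N^2m\exp(-m^{1/3}/2)$,

$$n_t(h)-r_t\le n_j(h)-r_j\qquad\text{for all calls }t,\text{ all }j>t\text{ and all }h.$$

By (2), no later ball then does better than $\mathcal B_t$ on query $t$. The true run thus coincides with the modified run, and $u$ is a combination of members of $\mathcal B_1,\dots,\mathcal B_{N-1}$.

Replace each of these members by the centre of its ball. This gives $u'=\sum_{j<N}w_ja_j$ with $\|u-u'\|_1\le N\rho$. The functions $c(s)$, $g(s)s$ and $g(s)(s-1)$ are $2M$-Lipschitz. So the cost and gap of $u$ differ from those of $u'$ by at most $2MN\rho/m$.

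Finally, apply Hoeffding's inequality on an $\ell_1$-net of $\Delta_N$ of size $O(M/\epsilon)^N$. With probability tending to one, the sample averages of $c(S)$ and of each $g(S)(S-\xi_j)$ are within $\epsilon/2$ of their means, uniformly in $w$. Both claims follow for $m$ a large enough polynomial in $N$ and $1/\epsilon$. ∎

The proof also allows each call to be a batch of $J$ simultaneous queries. The union bound gains a factor $J$, and $m$ becomes polynomial in $N$, $1/\epsilon$ and $\log J$. The lower bounds of this section therefore apply to the number of adaptive rounds.

### 4.2 A sequence with no early stationary point

We use the hypotheses of the two theorems in the following forms.

**Lemma 6**
If $C$ has a pivot, there are a rational $q\in(0,1)$ and $\kappa>0$ with

$$(g(s)-g(q))(s-q)\ge\kappa(s-q)^2\quad\text{for all }s\in[0,1].\tag{P}$$

If $C$ is somewhere below its chord, there are a rational $q\in(0,1)$ and $\kappa>0$ with

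$$c(s)-c(q)-g(q)(s-q)\ge\kappa(s-q)^2\quad\text{for all }s\in[0,1].\tag{E}$$

In either case $g'(q)>0$.

**Proof** If $q$ corresponds to a pivot, the quotient $(g(s)-g(q))/(s-q)$ extends continuously to $[0,1]$. It never vanishes and is positive at $q$, which gives (P).

For (E), subtract the chord from $c$ and add $\kappa s(1-s)$. For small $\kappa$, the result takes a negative value and vanishes at both ends. It therefore has an interior minimizer $q$, where its derivative is zero. Expanding about $q$ gives (E).

Both left sides, divided by $(s-q)^2$, extend to jointly continuous functions of $(s,q)$. So $q$ can be made rational after reducing $\kappa$. Letting $s\to q$ shows that $g'(q)>0$. ∎

The next lemma mixes two kinds of example. The first kind produces a large gap when the weights are concentrated. The second produces a large gap when they are spread along the sequence.

**Lemma 7**
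Suppose that $C$ is not convex and that (P) or (E) holds. There are constants $\kappa_0,\epsilon_0>0$ and $k\ge1$ such that, for all large $N$, some c.i.d. $\xi\in\{0,1\}^N$ has the following property. Let $w^0$ be uniform on the first $k$ coordinates, and let $w\in\Delta_N$ have $w_N=0$. Under (P),

$$\Gamma(w)\ge\kappa_0/\sqrt N.$$

Under (E), the same bound holds provided that $\Phi(w)\le\Phi(w^0)+\epsilon_0$.

**Proof** *The first kind of example.* Let the $\xi_j$ be independent Bernoulli($q$) variables. Since $w_N=0$,

$$\mathbf E\,g(S)(S-\xi_N)=\mathbf E\,(g(S)-g(q))(S-q).$$

We have $\mathbf E(S-q)^2=q(1-q)\sigma^2$ and $\mathbf E(S-q)^4\le3\sigma^4$. By Taylor's theorem, the right side is at least $g'(q)q(1-q)\sigma^2-2M\sigma^3$. So there are $\kappa_1,\sigma_0>0$ with

$$\mathbf E\,g(S)(S-\xi_N)\ge\kappa_1\sigma^2\qquad\text{whenever }\sigma\le\sigma_0.\tag{3}$$

Under (P), this holds with $\sigma_0=1$ and $\kappa_1=\kappa q(1-q)$.

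*The second kind of example.* Since $C$ is not convex, $g'\le-\kappa_2<0$ on some interval $[s_0-\delta,s_0+\delta]\subset(0,1)$. Draw $\tau\in\{1,\dots,N\}$ and $\omega\in\{\pm1\}$ uniformly and independently. Given these, let the $\xi_j$ be independent with means

$$\mu_j=s_0+\omega\delta\,\mathbf 1[j\ge\tau].$$

Condition on the $\xi_l$ and $\mu_l$ with $l<t$. Every $\xi_j$ with $j\ge t$ then has mean $\mu_{t-1}$, where $\mu_0=s_0$. So this vector is c.i.d.

Put $V_\tau=\sum_{j\ge\tau}w_j$. Given $(\tau,\omega)$, the variable $S$ has mean $s_0+\omega\delta V_\tau$ and variance at most $\sigma^2/4$. It is conditionally independent of $\xi_N$, whose mean is $\mu_N=s_0+\omega\delta$. The second derivative of $s\mapsto g(s)(s-\mu_N)$ is bounded by $3M$. Replacing $S$ by its mean and averaging over $\omega$ gives

$$\begin{aligned}\mathbf E[g(S)(S-\xi_N)\mid\tau]&\ge\tfrac12\big[g(s_0+\delta V_\tau)-g(s_0-\delta V_\tau)\big]\,\delta(V_\tau-1)-M\sigma^2\\&\ge\kappa_2\delta^2V_\tau(1-V_\tau)-M\sigma^2.\end{aligned}$$

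Let $I,I'$ be independent indices with law $w$. Then $\sum_\tau V_\tau(1-V_\tau)=\frac12\mathbf E|I-I'|$. By the Cauchy–Schwarz inequality, each value of $I-I'$ has probability at most $\sigma^2$. Adding an independent uniform variable on $[-\frac12,\frac12]$ gives a density bounded by $\sigma^2$, and hence a mean absolute value of at least $1/(4\sigma^2)$. Thus $\mathbf E|I-I'|\ge(\sigma^{-2}-1)/4$, and

$$\mathbf E\,g(S)(S-\xi_N)\ge\frac{\kappa_2\delta^2}{8N}(\sigma^{-2}-1)-M\sigma^2.\tag{4}$$

*The mixture.* Use the second kind with probability $p$ and the first kind otherwise. Conditioning on the kind shows that the mixture is c.i.d. Choose the constant $p>0$ so small that $(1-p)\kappa_1-pM\ge\kappa_1/2$, and put $\kappa_3=p\kappa_2\delta^2/8$. For $\sigma\le\sigma_0$, (3) and (4) give

$$\Gamma(w)\ge\frac{\kappa_1}2\sigma^2+\frac{\kappa_3}{N}(\sigma^{-2}-1)\ge\sqrt{\frac{2\kappa_1\kappa_3}N}-\frac{\kappa_3}N.$$

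This proves the claim under (P).

Under (E), we also have

$$\Phi(w)\ge(1-p)\big(c(q)+\kappa q(1-q)\sigma^2\big)-pM,\qquad\Phi(w^0)\le(1-p)\Big(c(q)+\frac M{8k}\Big)+pM.$$

The constant $\sigma_0$ does not depend on $p$. So if $p$, $1/k$ and $\epsilon_0$ are small enough, $\Phi(w)\le\Phi(w^0)+\epsilon_0$ forces $\sigma\le\sigma_0$. ∎

**Proof of Theorems 1(c) and 2(c)** Lemma 3 gives the upper bounds. For the lower bounds, take $N=\lfloor\kappa_0^2/(9\epsilon^2)\rfloor$ and apply Lemma 5 to the vector of Lemma 7. Consider an algorithm with at most $N-k-1$ calls, and work on the event of Lemma 5.

For Stop, use (P). The output satisfies $\operatorname{gap}(u)\ge\Gamma(w)-\epsilon\ge2\epsilon$.

For Descend, use (E), and let $F_0$ be the average of $a_1,\dots,a_k$. If the output meets the cost requirement, then $\Phi(w)\le\Phi(w^0)+3\epsilon$. For $3\epsilon\le\epsilon_0$, its gap is again at least $2\epsilon$.

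In both cases the algorithm fails with probability at least $9/10$ on the random problem, and hence on some fixed problem. ∎

### 4.3 The role of the assumptions

*The pivot cannot simply be dropped.* The cost with $g(s)=\sin(5\pi s/2)-2$ is not convex and has $g(1)>g(0)$, yet $T_{\rm stop}(\epsilon)=\Theta(1/\epsilon)$.

To see this, note that $\tilde g(s)=g(s/5)$ is increasing on $[0,1]$. With $O(1/\epsilon)$ calls we find a combination $v$ whose gap for $\tilde g$ is at most $\epsilon$, and a classifier $b$ attaining that gap. Put $u=(4b+v)/5$. Since $g$ has period $4/5$, we have $g(u_i)=\tilde g(v_i)$ for all $i$. So $b$ also attains the gap of $u$, and $\operatorname{gap}(u)\le\epsilon/5$.

*Negation closure does not help.* Mason et al. often assume that $\mathcal F$ is closed under negation. If $g\le-g_0<0$, as it is for the sigmoid, our lower bounds persist under this assumption.

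Add examples on which every original classifier is correct, until they form a fraction $1-p$ of the sample. Then add the negated classifiers. Two calls to the old weak learner simulate one call to the new. Suppose a new combination puts weight $s$ on negated classifiers and weight $1-s$ on an old combination $u$. Its cost and gap are at least

$$(1-p)c(1)+p\operatorname{cost}(u)+\big((1-p)g_0-pM\big)s\quad\text{and}\quad p\operatorname{gap}(u)+\big((1-p)g_0-2pM\big)s.$$

For a small constant $p$, a new solution of accuracy $p\epsilon$ therefore yields an old solution of accuracy $\epsilon$.

## 5 Running time

We now suppose that the classifiers are listed explicitly. The examples carry rational weights in place of $1/m$, and these weights and $\epsilon$ are written in binary. We assume that $C$, $C'$ and $C''$ can be evaluated in time polynomial in the input length and the number of bits required.

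PLS is the class of polynomial local search problems (Johnson et al., 1988). Its subclass $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures the search for a stationary point of a general smooth function on a polytope (Fearnley et al., 2022).

### 5.1 Quadratic objectives

Let $Q(z)=\frac12z^{\mathsf T}Az$ on $\Delta_n$, with $A$ symmetric and rational. Define its gap as $\max_{z'\in\Delta_n}\nabla Q(z)\cdot(z-z')$, and define Stop and Descend as before, with accuracy $\beta$ written in binary.

Ghosh and Hollender (2024, Theorem 1) prove that computing a symmetric $\beta$-Nash equilibrium of a symmetric bimatrix game with common payoffs is CLS-complete. With payoff matrix $-A$, this is exactly Stop for quadratics. We need the counterpart for Descend. Our proof combines a penalty in the style of Motzkin and Straus (1965) with the familiar use of alternating copies of a circuit (Schäffer and Yannakakis, 1991).

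**Lemma 8**
Descend for quadratics on the simplex is PLS-hard.

**Proof** We reduce from the following standard PLS-complete problem. Given circuits for a map $\mathrm{next}$ on bit strings and a nonnegative integer function $\mathrm{val}$, find $x$ with $\mathrm{val}(\mathrm{next}(x))\ge\mathrm{val}(x)$.

*A discrete system.* Take a circuit that computes both functions. Let it have $R$ gates of fan-in at most two, in topological order, beginning with gates that copy the input. Arrange three copies, indexed by $\ell\in\mathbb Z_3$, in a ring. The input gates of copy $\ell+1$ read the $\mathrm{next}$ outputs of copy $\ell$.

There is one variable for each gate, and one further variable, the clock. We call the possible values of the variables *literals*. A gate is either blank or holds a *record*. A record assigns bits to the gate and to the gates it reads, consistently with the truth table.

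The clock takes the values $(\ell,j)$, $1\le j\le2R$, in cyclic order. During stage $\ell$, copy $\ell$ is full, meaning that none of its gates is blank. Copy $\ell-1$ starts full and is erased gate by gate in steps $1,\dots,R$. Copy $\ell+1$ starts blank and is written gate by gate in steps $R+1,\dots,2R$. Each clock value thus names one *active* gate, and prescribes for every other gate whether it is blank. The active gate is *done* if it has been erased or written, as the step requires.

Two literals *conflict* if they are:

- records that assign different bits to the same gate;
- a clock value and a gate value that violates its prescription; or
- distinct clock values that are not cyclically adjacent.

A *state* $\pi$ consists of one literal per variable, with no conflicts. A *move* is a literal $u\notin\pi$ that conflicts with no member of $\pi$. Substituting it gives a state $\pi^u$. If the clock reads $(\ell,j)$, define

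$$\Psi(\pi)=4R\cdot(\text{val recorded in copy }\ell)-2j-\mathbf 1[\text{active gate done}].$$

This is a sum of terms $\psi(u,u')$, each involving the clock literal and one gate literal.

Call a state *terminal* if two consecutive copies are full and the second records a val at least as large as the first. The input of the first copy then solves our instance. Every nonterminal state has the following property:

$(*)$ Any two moves conflict. One move lowers $\Psi$ by at least 1, and every other move raises it by at least 1.

To check this, note that only the clock and the active gate can move. If the gate is not done, the possible moves are to complete it or to turn the clock back. It can be completed in exactly one way, because a gate being written has full inputs and blank readers. If the gate is done, the possible moves are to advance the clock or to undo the gate. In both cases the clock move conflicts with each gate move, and distinct records of one gate conflict with each other.

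Within a stage, forward moves change $\Psi$ by $-1$ and backward moves by $+1$. Between stages, two consecutive copies are full, and val falls by at least 1 from the first to the second. The forward change is then at most $-4R+(4R-1)=-1$, and the backward change is its negative. This proves $(*)$.

*The quadratic.* Let there be $r$ variables and $n$ literals, and let $B\ge1$ bound $|\psi|$. Give the literals weights $z_u\ge0$ of total $r$. Write $z(v)$ for the total weight on the literals of variable $v$. Put

$$\Pi(z)=\sum_v(z(v)-1)^2+\sum_{\{u,u'\}\text{ in conflict}}z_uz_{u'},\qquad\Psi(z)=\sum\psi(u,u')z_uz_{u'},\qquad Q=K\Pi+\Psi.$$

Rescaling and homogenizing bring $Q$ to the required form without changing values or gaps. The starting point is the indicator of the state in which the clock reads $(0,R+1)$, copy 0 holds the computation on the zero string, and the other copies are blank.

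Take $\beta=K^{-2}$. Below, $o(1)$ denotes a quantity bounded by $\mathrm{poly}(n,B)/\sqrt K$, so a value of $K$ with polynomially many bits will suffice.

Let $z$ solve Descend. The cost requirement gives $\Pi(z)\le(2Br^2+1)/K$, and so $z(v)=1+o(1)$ for each $v$. Let $\pi$ consist of a heaviest literal of each variable. Each member of $\pi$ has weight at least $1/(2n)$. Let $H_u$ be the total weight of the literals in conflict with $u$. For $u\in\pi$ we have $H_u\le2n\Pi(z)=o(1)$, so $\pi$ is a state.

For $u\notin\pi$, let $\bar u\in\pi$ be the literal of the same variable, and put

$$d_u=\partial_uQ-\partial_{\bar u}Q=K(H_u-H_{\bar u})+\partial_u\Psi-\partial_{\bar u}\Psi.$$

Shifting all the weight of $u$ to $\bar u$, or the reverse, is feasible. So the gap condition gives

$$z_ud_u\le\beta\qquad\text{and}\qquad d_u\ge-2n\beta.\tag{5}$$

If $u\notin\pi$ is not a move, then $H_u\ge1/(2n)$. Hence $d_u\ge1$ and $z_u\le\beta$. Every literal in conflict with a member of $\pi$ is of this kind, so $KH_{\bar u}\le Kn\beta=o(1)$ for all $\bar u\in\pi$.

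Suppose that $\pi$ is not terminal, and let $u$ be a move. By $(*)$, the weight outside $\pi\cup\{u\}$ is at most $H_u+n\beta$. On the variables other than that of $u$, the vector $z$ is therefore within $\ell_1$-distance $2H_u+o(1)$ of the indicator of $\pi$. The difference $\partial_u\Psi-\partial_{\bar u}\Psi$ depends only on those variables, so

$$\big|d_u-KH_u-(\Psi(\pi^u)-\Psi(\pi))\big|\le4BH_u+o(1).$$

For a move that raises $\Psi$, this gives $d_u\ge1/2$, and so $z_u\le2\beta$. The move that lowers $\Psi$ then has $H_u\le2n\beta$, and hence $d_u\le-1+o(1)$. This contradicts (5), so $\pi$ is terminal. ∎

### 5.2 Margin costs

**Theorem 9**
Descend is solvable in polynomial time in cases (a) and (b) of Theorem 1, and is PLS-hard in case (c). Stop is solvable in polynomial time if $C'(1)\le C'(-1)$ or $C$ is convex. It is CLS-hard if $C$ is not convex and has a pivot.

**Proof** Section 3.1 covers the cases in which one classifier suffices. For convex $C$, use the ellipsoid method to minimize the cost to within $\min(\epsilon,\epsilon^2/(2M))$, and apply (1).

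For hardness we reduce from the quadratic problems, using (P) for Stop and (E) for Descend. The training set has three layers of rapidly decreasing weight. The first two fix the margins near chosen values, and the third reproduces $Q$ as a second-order Taylor term. Implied constants depend only on $C$.

Fix a large constant $k$. The classifiers are $h_1,\dots,h_{k-1}$ and a group $f_0,f_1,\dots,f_n$. We parametrize their weights by $(W,t,z)\in\Delta_k\times[0,1]\times\Delta_n$:

$$h_j:\ W_j,\qquad f_0:\ W_k(1-t),\qquad f_i:\ W_k\,t\,z_i\quad(i\ge1).$$

This map is onto the simplex, and it is affine in each of the three blocks separately. So the gap of a combination bounds the gap within each block. Let $W^*$ be uniform.

*First layer.* Take $2^k$ examples that realize independent Bernoulli($q$) variables $\xi_1,\dots,\xi_k$, with the whole group following $\xi_k$. Their cost is $\Phi_1(W)=\mathbf E\,c(W\cdot\xi)$. We claim that, for large $k$, there is $\kappa'>0$ with

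$$\begin{aligned}\Phi_1(W)-\Phi_1(W^*)&\ge\kappa'\|W-W^*\|^2&&\text{under (E)},\\ \nabla\Phi_1(W)\cdot(W-W^*)&\ge\kappa'\|W-W^*\|^2&&\text{under (P)}.\end{aligned}\tag{6}$$

Let $d$ be a direction with $\sum_jd_j=0$. By the Cauchy–Schwarz inequality and the fourth moment bound used for (3), the second derivative in direction $d$ satisfies

$$\mathbf E\,g'(W\cdot\xi)(d\cdot\xi)^2\ge\big(g'(q)q(1-q)-M\|W\|\big)\|d\|^2.$$

So $\Phi_1$ is strongly convex on $\{W\in\Delta_k:\|W\|\le\sigma_1\}$, for some $\sigma_1>0$ independent of $k$. For large $k$ this set contains $W^*$, which is a critical point by symmetry. This proves (6) on that set. Outside it, (E) or (P) bounds the relevant left side below by $\kappa q(1-q)\sigma_1^2-M/\sqrt k$, which is positive for large $k$. The claim follows.

Enlarge $k$ so that there are points $s_\pm=j_\pm/k$ in $(0,1)$ with $g'(s_-)<0$, and with $g'>0$ on $[s_+,s_++1/k]\subset(0,1)$. At all these points $g<0$, because an interior zero of $g\le0$ has $g'=0$. An example has *type* $\pm$ if the $h_j$ that are correct on it are exactly those with $j\le j_\pm$.

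*Second layer.* Let $\delta>0$ be a small rational, chosen below. Take two examples of type $+$. Within the group, $f_1,\dots,f_n$ alone are correct on the first, and $f_0$ alone on the second. Give them weights $p=-g(s_++(1-\delta)/k)$ and $p'=-g(s_++\delta/k)$. Their cost $\Phi_2(W,t)$ satisfies

$$\Phi_2(W^*,t)=p\,c(s_++t/k)+p'\,c(s_++(1-t)/k).$$

This function has zero derivative at $t=\delta$. After reducing $\kappa'$, its second derivative is at least $2\kappa'$ on $[0,1]$.

*Third layer.* For each type and each $I\subseteq\{1,\dots,n\}$ of size one or two, take an example $e$ on which the correct members of the group are the $f_i$ with $i\in I$. Write $s_e\in\{s_+,s_-\}$ for its type, $I_e$ for its set and $p_e$ for its weight.

For a pair $\{i,j\}$, give weight $A_{ij}/g'(s_e)$ to the type that makes this nonnegative, and weight zero to the other. Then choose the two weights of each singleton $\{i\}$ so that

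$$\sum_{e:\,i\in I_e}p_e\,\big(g(s_e),g'(s_e)\big)=(-\Lambda,A_{ii}).$$

The vector $(-1,0)$ lies in the interior of the cone spanned by the two vectors $(g(s_\pm),g'(s_\pm))$. So these weights are nonnegative for a common $\Lambda=O(n\max|A_{ij}|)$.

Let $P=1+\sum_ep_e$, and let $\Phi_3(W,t,z)$ be the cost of this layer. In its Taylor expansion the linear term is constant on the simplex. Hence

$$\Phi_3(W^*,\delta,z)=\text{constant}+(\delta/k)^2\big(Q(z)+E(z)\big),\tag{7}$$

where $E$ and its partial derivatives are $O(P\delta)$.

*Recovering a solution.* Weight the layers so that the total cost is $\Phi_1+\eta^2\Phi_2+\eta^3\Phi_3$, where $\eta P\le1$. Ask for accuracy $\eta^4$. For Descend, start from $(W^*,\delta,z^0)$, where $z^0$ is the starting point of the quadratic problem. Let $(W,t,z)$ be a solution, and put $a=\|W-W^*\|$ and $b=|t-\delta|$.

For Stop, the gap in the $W$ block and (6) give $a=O(\eta)$. The gap in the $t$ block gives

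$$\eta^2\big(\kappa'b^2-O(a)\big)-O(P\eta^3)\le\eta^4.$$

Thus $a+b=O(\sqrt{P\eta})$.

For Descend, put $Y=\Phi_3(W^*,\delta,z)-\Phi_3(W^*,\delta,z^0)$. The cost requirement and (6) give

$$\kappa'a^2+\eta^2\big(\kappa'b^2-O(a)\big)+\eta^3\big(Y-O(Pa+Pb)\big)\le\eta^4.$$

Completing squares, we obtain

$$\tfrac12\kappa'a^2+\tfrac12\kappa'\eta^2b^2+\eta^3Y\le O(P^2\eta^4).$$

Hence $Y\le O(P^2\eta)$. Since $|Y|=O(P)$, we again have $a+b=O(\sqrt{P\eta})$.

In both problems, the gap in the $z$ block now shows that the gap of $\Phi_3(W^*,\delta,\cdot)$ at $z$ is at most $\eta+O(P(a+b))$. By (7), the gap of $Q$ at $z$ is at most

$$O\big(P\delta+P^{3/2}\eta^{1/2}/\delta^2\big).$$

For Descend, $Q(z)-Q(z^0)$ obeys the same upper bound. Choosing first $\delta$ and then $\eta$, each with polynomially many bits, makes this bound at most $\beta$.

It remains to make the weights rational. Rounding them with total error $\eta^5$ changes costs and gaps by $O(\eta^5)$, which we absorb by asking for accuracy $\eta^4/2$. Normalizing their sum only rescales the accuracy. ∎

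Exponentially small $\epsilon$ is used in an essential way here. By Lemma 3, both problems take polynomial time when $1/\epsilon$ is polynomial.

## 6 Conclusions

The difficulty of descending a margin cost to a stationary point is decided by two properties of its graph: whether it is convex, and whether it ever falls below its chord. If it does fall below, gradient descent makes an optimal number of calls to the weak learner, up to a constant depending on the cost. Reoptimizing all classifier weights, relabelling examples, randomizing and querying in parallel do not improve the order $1/\epsilon^2$ in the nonconvex case.

For the cost of DOOM II, the single classifier found by Mason et al. is a shortcut with no general successor. Once a better combination is in hand, reaching a stationary point that is no worse takes $\Theta(1/\epsilon^2)$ calls in the worst case. At high accuracy it is as hard as any local search problem.

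Two questions remain. For Stop, we have not classified the nonconvex costs that satisfy $C'(1)>C'(-1)$ and have no pivot. Their complexity lies between $1/\epsilon$ and $1/\epsilon^2$, and Section 4.3 shows that the lower value occurs. Also, Theorem 9 uses weighted examples, and we do not know whether it holds with equal weights.
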